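# BAYESIAN AGENTS ... OBJECTIVE LIMITS: A SHARP CONVERGENCE THEOREM FOR OPTIMAL LEARNING

Claude

*Autonomous unpublished manuscript*

### Abstract

A discounting Bayesian agent controls a Markov process with an unknown parameter. The martingale convergence theorem shows that he expects to settle down, but it says nothing about a given true parameter of prior probability zero. We prove a convergence theorem that holds at the given parameter. Let $\lambda_0$ be the prior and $B(\epsilon)$ the Kullback–Leibler ball of radius $\epsilon^2$ around the truth. If $\int_0^1\log^+\log[1/\lambda_0(B(\epsilon))]\,d\epsilon<\infty$, then almost surely the agent's perceived value and his true continuation payoff converge to a common function of the state, outside a set of dates of frequency zero. No identifiability is required, and the action and parameter spaces are arbitrary. In repeated problems the average reward converges. Beliefs need not converge. The integral test is sharp. With full support priors just thin enough to fail it, a correctly specified, optimizing monopolist facing linear demand can swing forever between almost all and almost none of the full information profit.

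*Keywords: Optimal learning, objective convergence, self-confirming equilibrium, prior mass, controlled Markov processes.*

## 1 Introduction

The theory of optimal learning owes most of its limit theorems to a single argument. The agent's posterior is a martingale under his own prior. It therefore converges, and his value converges with it. One may then ask whether the limit resembles rational expectations.<sup>1</sup>

El-Gamal and Sundaram [7] objected that this is only *subjective* convergence. The economist who writes the model fixes the true parameter, and wants to know what happens under that parameter for the range of priors her agents might hold. They showed that *objective* convergence follows when the parameter set is countable. With a continuum of parameters, the martingale argument leaves an unspecified exceptional set of prior measure zero, and the truth may lie in it. If the prior is discrete, or the parameter is a function, a null set of the prior can contain nearly every case of interest.

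For independent observations from an identified model, Schwartz [19] removed the corresponding null set from Doob's theorem. In optimal learning the parameter is typically not identified by the actions taken, so no limit is known in advance. At a fixed parameter in the support, we know that forecasts become accurate at most dates [3, 16], and that the posterior concentrates on parameters that fit past play [8, 11]. Neither fact stops the agent from drifting forever among self-confirming situations with different payoffs.<sup>2</sup> We take up four questions:

i. Does anything converge at a given true parameter, without identifiability and without an atom at the truth?

ii. If so, what is the limit?

iii. Do the beliefs of an economist with a prior on priors converge?

iv. How much prior mass near the truth is needed?

Section 2 sets out the framework and an integral test on prior mass. The test allows the mass near the truth to be doubly exponentially small, so smooth parametric models with positive continuous prior densities pass it at every parameter.

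Section 3 develops our substitute for the martingale property. The agent can always repeat a plan he used earlier, and he is exponentially confident that he knows what such plans yield. His value may rise unexpectedly, but he is almost certain that it will not fall by much for long.<sup>3</sup> Section 4 carries this ratchet over to the true measure. The integral test makes the expected declines over successive doublings of time summable. This gives the main result, Theorem 4.1, and answers question [i.].

Section 5 treats questions [ii.] and [iii.]. Under the usual compactness assumptions, the limit is the value of a self-confirming belief. The economist's beliefs about values converge in time average, and in scalar concave problems so do her beliefs about actions. Her beliefs about beliefs need not. Section 6 answers question [iv.] by showing that the test cannot be weakened, at any discount factor, even in Kiefer's monopolist problem.

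---

<sup>1</sup> See Easley and Kiefer [6], Kiefer and Nyarko [15], and Aghion, Bolton, Harris and Jullien [1].

<sup>2</sup> Kaji, Kandori and Yamamoto [13] analyze optimal policies in a two-parameter Gaussian regression. Their conclusions hold for almost every parameter, or for priors concentrated near an equilibrium. Exceptional parameters do exist for least squares with endogenous regressors [17]. Fudenberg and He [10] obtain results at every parameter in finite-action problems, in the limit as the discount factor tends to one. On the negative side, Feldman [9] proves nonconvergence for topologically generic priors on infinite dimensional spaces, and Nyarko [18] obtains cycles when the truth is outside the support. We know of no earlier general theorem on the convergence of payoffs at a fixed discount factor and a fixed parameter of prior probability zero.

<sup>3</sup> Comparison with an imitator is the "improvement principle" of social learning; see Banerjee and Fudenberg [2]. Here the agent imitates his own past, and the comparison must be strong enough to survive a change of measure.

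## 2 The Decision Framework and the Integral Test

### 2.1 Notation and Definitions

**N 1** The state space $Y$, action space $X$ and parameter space $\Theta$ are standard Borel spaces. The true parameter is $\theta^*$, the set of beliefs is $P(\Theta)$, and the discount factor is $\beta\in[0,1)$.

**N 2** The next state has a strictly positive, jointly measurable density $q(y'|y,x,\theta)$ with respect to a $\sigma$-finite measure $\nu$. The reward $r(x,y,y')$ is measurable and has mean $\bar r(y,x,\theta)$. When a belief replaces $\theta$ in a function, the function is integrated against that belief.

**N 3** A *plan* $\sigma$ specifies a first action, and later actions as measurable functions of the states observed after the initial one. Since it does not consult the initial state, it can be started from any state $y$. Its expected discounted reward under $\theta$, multiplied by $1-\beta$, is $U(y,\sigma,\theta)$. The value function is $V(y,\lambda)=\sup_\sigma U(y,\sigma,\lambda)$.

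**N 4** The agent starts at $(y_0,\lambda_0)$ and updates by Bayes' rule. He plays $x_t=g(y_t,\lambda_t)$, where $g$ is any measurable policy that attains $V$ from every $(y,\lambda)$. Such policies exist under the usual compactness and continuity conditions [6, 7]. We write $r_t=r(x_t,y_t,y_{t+1})$, and $\sigma_t$ for the plan he follows from date $t$ on.

**N 5** $P^*$ is the law of the path under $\theta^*$, and $P^\lambda$ is the joint law of $\theta\sim\lambda_0$ and the path. The $\sigma$-field $\mathcal F_t$ is generated by $y_1,\dots,y_t$, and $\mathcal G_t$ by these and $\theta$. Since $q>0$, the two laws have the same null sets in each $\mathcal F_t$. Put
$$v_t=V(y_t,\lambda_t),\qquad u_t=U(y_t,\sigma_t,\theta),\qquad w_t=U(y_t,\sigma_t,\theta^*).$$
Thus $v_t=E^\lambda[u_t|\mathcal F_t]$ is the value the agent perceives, and $w_t$ is his true continuation payoff.

**N 6** $\ell(y,x,\theta)$ is the Kullback–Leibler divergence $\mathrm{KL}\big(q(\cdot|y,x,\theta^*)\,\|\,q(\cdot|y,x,\theta)\big)$, and
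$$B(\epsilon)=\{\theta:\ \sup_{y,x}\ell(y,x,\theta)\le\epsilon^2\},\qquad \phi(\epsilon)=-\log\lambda_0(B(\epsilon)).$$

**N 7** $\operatorname{av}_{t\in I}$ denotes the average over a finite set of dates. A bounded sequence $a_t$ tends to zero *in density* if $\operatorname{av}_{t<T}|a_t|\to0$. Equivalently, $a_t\to0$ outside a set of dates of frequency zero.

### 2.2 Assumptions

**A 1** For all $(y,x,\theta)$, we have $\bar r\in[0,1]$ and $\int e^{\alpha(r-\bar r)}q\,d\nu\le e^{\alpha^2/2}$ for all real $\alpha$.

After a change of units, this covers bounded rewards, as well as Gaussian rewards with bounded means and variances.

**A 2** There are a probability measure $\pi$ on $Y$, a constant $\Gamma$, and successively finer measurable partitions $\mathcal C_0,\mathcal C_1,\dots$ of $Y$, with $\mathcal C_k$ having $K_k$ cells, such that:

a. at two states in the same cell of $\mathcal C_k$, and for every $(x,\theta)$, mean rewards differ by at most $2^{-k}$, and so do the transition probabilities of every set;

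b. $\pi(c)/\Gamma\le q(c|y,x,\theta)\le\Gamma\pi(c)$ for every cell $c$ and all $(y,x,\theta)$;

c. $\sum_k2^{-k}\log K_k<\infty$.

In the *repeated* framework, $q$ and $r$ do not depend on the current state, and A.2 holds trivially with a single cell. In the *sequential* framework of [7], a positive continuous $q$ on a compact set gives (b). Parts (a) and (c) ask for slightly more than the continuity assumed there. They hold if $Y$ is finite. They also hold if $Y\subset\mathbb R^d$ is compact and $\bar r$ and $q$ are uniformly Hölder in $y$, since dyadic cubes then give $\log K_k=O(k)$.

Our only condition on the prior is the integral test.

**L** $\quad\displaystyle\int_0^1\log\big(1+\phi(\epsilon)\big)\,d\epsilon<\infty.$

Smooth parametric models with positive continuous prior densities have $\phi(\epsilon)=O(\log(1/\epsilon))$. The usual nonparametric prior mass conditions make $\phi$ polynomial in $1/\epsilon$. Condition L permits $\phi(\epsilon)=\exp(\epsilon^{-a})$ for any $a<1$.

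We maintain A.1, A.2 and L through section 5. The letter $C$ denotes constants that may change from line to line. In sections 3 and 4 they depend only on $\beta$ and $\Gamma$.

**Lemma 2.1** *There are nondecreasing integers $k_j$, defined for all large $j$, such that the numbers $\epsilon_j=2^{-k_j}$ satisfy*
$$\phi(\epsilon_j)+K_{k_j}\le2^j\epsilon_j^2,\qquad\sum_j\epsilon_j<\infty.\tag{2.1}$$
○

**Proof:** The numbers $A_k=4^k(\phi(2^{-k})+K_k)$ increase to infinity. Since $\phi$ is monotone, L and A.2(c) give $\sum_k2^{-k}\log A_k<\infty$. Let $k_j$ be the largest $k$ with $A_k\le2^j$. Then $k_j=k$ for at most $1+\log_2A_{k+1}$ values of $j$, so $\sum\epsilon_j<\infty$. ■

## 3 The Imitation of Past Plans: Subjective Bounds

This section works entirely under $P^\lambda$. Define
$$\xi_t=(1-\beta)r_t+\beta v_{t+1}-v_t,\qquad\zeta_t=(1-\beta)r_t+\beta u_{t+1}-u_t.$$
Then $E^\lambda[\zeta_t|\mathcal G_t]=0$, and hence $E^\lambda[\xi_t|\mathcal F_t]=0$. Each variable is the sum of $(1-\beta)(r_t-\bar r(y_t,x_t,\theta))$ and a conditionally centered term in $[-1,1]$. By A.1, Hoeffding's lemma and the Cauchy–Schwarz inequality,
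$$E^\lambda[e^{\alpha\xi_t}|\mathcal F_t]\le e^{2\alpha^2},\qquad E^\lambda[e^{\alpha\zeta_t}|\mathcal G_t]\le e^{2\alpha^2}\qquad(\alpha\in\mathbb R).\tag{3.1}$$

The first lemma says that the agent is very sure that his valuations are right on average.

**Lemma 3.1** *Let $I$ be an interval of $n$ dates, and let $a_s\in[-1,1]$ be $\mathcal F_s$-measurable. For $\alpha>0$,*
$$E^\lambda\exp\Big(\alpha\sum_{s\in I}a_s(v_s-u_s)\Big)\le\exp\big(C(n\alpha^2+\alpha)\big).$$
○

**Proof:** Put $d_s=v_s-u_s$, so that $d_s-\beta d_{s+1}=\zeta_s-\xi_s$. Let $b_s=\sum_{i\in I,\,i\le s}\beta^{s-i}a_i$, which is $\mathcal F_s$-measurable and bounded by $1/(1-\beta)$. With $m=\max I$, summation by parts gives
$$\sum_{s\in I}a_sd_s=\sum_{s\in I}b_s\zeta_s-\sum_{s\in I}b_s\xi_s+\beta b_md_{m+1}.$$
The last term is bounded. Separate the two sums by Cauchy–Schwarz, and apply (3.1) repeatedly to each in its own filtration. ■

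Divide time into blocks $I_j=[2^j,2^{j+1})$, and use the partition $\mathcal C_{k_j}$ in block $j$. Let $\bar v_j(y)$ be the average of $v_s$ over the dates $s\in I_j$ at which $y_s$ lies in the cell of $y$. Define $\bar u_j(y)$ in the same way from $u_s$. Both are set to zero on unvisited cells. Let
$$\Delta_j=\int|\bar v_j-\bar u_j|\,d\pi.$$

**Lemma 3.2** *With $n=2^j$, we have $E^\lambda\exp(n\epsilon_j\Delta_j)\le\exp(Cn\epsilon_j^2)$.* ○

**Proof:** Let $N(c)$ count the visits to the cell $c$ during $I_j$, and let $N_\theta(c)=\sum_{s\in I_j}q(c|y_{s-1},x_{s-1},\theta)$. By A.2(b), $n\pi(c)\le\Gamma N_\theta(c)$. Since $|\bar v_j-\bar u_j|\le1$, it follows that $n\Delta_j\le\Gamma(S_1+S_2)$, where
$$S_1=\sum_c\Big|\sum_{s\in I_j:\,y_s\in c}(v_s-u_s)\Big|,\qquad S_2=\sum_c|N(c)-N_\theta(c)|.$$
Write each $S_i$ as a maximum over the $2^{K}$ ways of attaching signs to the $K=K_{k_j}$ cells. For fixed signs, the first sum is covered by Lemma 3.1, and the second is a sum of $n$ bounded $\mathcal G$-martingale differences. Hence
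$$E^\lambda e^{\alpha S_i}\le2^K\exp\big(C(n\alpha^2+\alpha)\big).$$
Take $\alpha=2\Gamma\epsilon_j$ and use Cauchy–Schwarz. The result follows because $\epsilon_j\le1\le K\le n\epsilon_j^2$. ■

The next lemma is the point at which optimality enters.

**Lemma 3.3** *For every $t\ge2^{j+1}$ and every $y$,*
$$\big(\bar v_j(y)-V(y,\lambda_t)\big)^+\le\epsilon_j+E^\lambda\big[\,|\bar v_j-\bar u_j|(y)\,\big|\,\mathcal F_t\big].$$
○

**Proof:** Changing the initial state of a plan affects only the first reward and the first transition. By A.2(a), $U(\cdot,\sigma,\theta)$ therefore varies by at most $(1-\beta)2^{-k}+\beta2^{-k}=2^{-k}$ on each cell of $\mathcal C_k$.

Let $s\in I_j$, with $y_s$ in the cell of $y$. The plan $\sigma_s$ is available at $(y,\lambda_t)$, so
$$V(y,\lambda_t)\ge U(y,\sigma_s,\lambda_t)\ge E^\lambda[u_s|\mathcal F_t]-\epsilon_j.$$
Averaging over these $s$ gives $V(y,\lambda_t)\ge E^\lambda[\bar u_j(y)|\mathcal F_t]-\epsilon_j$, which also holds on unvisited cells. Since $\bar v_j(y)$ is $\mathcal F_t$-measurable, the claim follows. ■

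## 4 Limit Values under the True Parameter

The measures $P^*$ and $P^\lambda$ are typically singular on infinite paths, so almost sure statements do not pass from one to the other. Exponential bounds over finite horizons can be passed, at a price given by relative entropy.

Let $D_t$ be the divergence of $P^*$ from $P^\lambda$ on $\mathcal F_t$. Let $\kappa_t$ be the corresponding divergence between the conditional laws of $y_{t+1}$ given $\mathcal F_t$. The chain rule gives $D_t=\sum_{s<t}E^*\kappa_s$. Restricting the prior to $B(\epsilon)$ and using the convexity of the divergence gives the standard bound $D_t\le\phi(\epsilon)+t\epsilon^2$ (see Barron [3]). By (2.1),
$$\sum_{s<t}E^*\kappa_s=D_t\le(2^j+t)\epsilon_j^2\quad\text{for all }t.\tag{4.1}$$
We shall also use the inequality of Donsker and Varadhan [5]: for probability measures $P$ and $Q$,
$$E_PZ\le\mathrm{KL}(P\|Q)+\log E_Qe^Z.\tag{4.2}$$

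**Lemma 4.1** *Let $n=2^j$, and let $Z\ge0$ satisfy $E^\lambda\exp(n\epsilon_jZ)\le\exp(C_0n\epsilon_j^2)$. Then*
$$E^*\max_{t\le4n}E^\lambda[Z|\mathcal F_t]\le(C_0+7)\epsilon_j.$$
○

**Proof:** Call the maximum $Z'$. Apply Doob's $L^2$ inequality to the martingale $E^\lambda[\exp(n\epsilon_jZ/2)|\mathcal F_t]$. Together with Jensen's inequality, this gives $E^\lambda\exp(n\epsilon_jZ')\le4\exp(C_0n\epsilon_j^2)$. Now $Z'$ is $\mathcal F_{4n}$-measurable, $D_{4n}\le5n\epsilon_j^2$, and $\log4\le2n\epsilon_j^2$. Apply (4.2) to $n\epsilon_jZ'$. ■

We can now state the ratchet in objective form.

**Lemma 4.2**
$$E^*\max_{t\in I_{j+1}}\int\big(\bar v_j-V(\cdot,\lambda_t)\big)^+d\pi\le C\epsilon_j,\tag{4.3}$$
$$E^*\operatorname{av}_{t\in I_{j+1}}\big(\bar v_j(y_t)-v_t\big)^+\le C\epsilon_j.\tag{4.4}$$
○

**Proof:** Let $M_j=\max_{t\le2^{j+2}}E^\lambda[\Delta_j|\mathcal F_t]$. Lemmas 3.2 and 4.1 give $E^*M_j\le C\epsilon_j$. Integrating the inequality of Lemma 3.3 against $\pi$ proves (4.3).

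For (4.4) we must allow for the dependence between $y_t$ and $\lambda_t$. For $t\in I_{j+1}$, put
$$Z_t=E^\lambda\big[\,|\bar v_j-\bar u_j|(y_t)\,\big|\,\mathcal F_t\big]\in[0,1].$$
Lemma 3.3 gives $(\bar v_j(y_t)-v_t)^+\le\epsilon_j+Z_t$. The step function $|\bar v_j-\bar u_j|$ is $\mathcal G_{t-1}$-measurable. Conditioning on $\mathcal G_{t-1}$ and using A.2(b), we obtain
$$E^\lambda[Z_t|\mathcal F_{t-1}]\le\Gamma E^\lambda[\Delta_j|\mathcal F_{t-1}]\le\Gamma M_j.$$
By Pinsker's inequality, $E^*[Z_t|\mathcal F_{t-1}]\le\Gamma M_j+\sqrt{\kappa_{t-1}}$. Finally, (4.1) and Cauchy–Schwarz give $E^*\operatorname{av}_{t\in I_{j+1}}\sqrt{\kappa_{t-1}}\le C\epsilon_j$. ■

**Theorem 4.1** *Assume A.1, A.2 and L, and define the random function $V_\infty(y)=\liminf_tV(y,\lambda_t)$. Then, almost surely $[P^*]$,*
$$v_t-V_\infty(y_t)\to0\quad\text{and}\quad w_t-V_\infty(y_t)\to0\quad\text{in density.}$$
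○

**Proof:** *Step 1: time averages and $\pi$-averages.* In the notation of Lemma 3.2, let $R_j=2^{-j}\sum_c|N(c)-N_{\theta^*}(c)|$. Orthogonality of martingale differences gives $E^*(N(c)-N_{\theta^*}(c))^2\le E^*N_{\theta^*}(c)$. Hence $E^*R_j\le(K_{k_j}/2^j)^{1/2}\le\epsilon_j$, and $R_j\to0$ a.s. By A.2(b), every function $f$ with values in $[0,1]$ that is constant on the cells of $\mathcal C_{k_j}$ satisfies
$$\Gamma^{-1}\int f\,d\pi-R_j\le\operatorname{av}_{t\in I_j}f(y_t)\le\Gamma\int f\,d\pi+R_j.\tag{4.5}$$
This holds path by path, so $f$ may be random.

*Step 2: the block averages converge.* The partition of block $j+1$ refines that of block $j$. Jensen's inequality within each of its cells gives
$$\operatorname{av}_{t\in I_{j+1}}(\bar v_j-\bar v_{j+1})^+(y_t)\le\operatorname{av}_{t\in I_{j+1}}(\bar v_j(y_t)-v_t)^+.$$
By (4.4) and (4.5), $E^*\int(\bar v_j-\bar v_{j+1})^+d\pi\le C\epsilon_j$. Now use $|a|=2a^+-a$, and note that the integrals of $\bar v_j-\bar v_{j+1}$ telescope. We get
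$$E^*\sum_j\int|\bar v_{j+1}-\bar v_j|\,d\pi\le1+C\sum_j\epsilon_j<\infty.\tag{4.6}$$
Almost surely, then, $\bar v_j$ converges in $L^1(\pi)$ to some $\bar v_\infty$.

*Step 3: $V_\infty\ge\bar v_\infty$.* The bounds (4.3) are summable, so $\int(\bar v_\infty-V(\cdot,\lambda_t))^+d\pi\to0$ a.s. By the proof of Lemma 3.3, each $V(\cdot,\lambda)$ varies by at most $2^{-k}$ on the cells of $\mathcal C_k$, and hence so does $V_\infty$. Averaging over a cell of positive measure and letting $t\to\infty$ gives
$$V_\infty\ge E_\pi[\bar v_\infty|\mathcal C_k]-2^{-k}\qquad\pi\text{-a.e.}$$
Since $\bar v_\infty$ is a limit of step functions on these partitions, the right side tends to $\bar v_\infty$ in $L^1(\pi)$. Thus $V_\infty\ge\bar v_\infty$ $\pi$-a.e.

*Step 4: perceived values.* Let $f_j$ be the positive part of the difference between $\bar v_j$ and the infimum of $V_\infty$ over the cell. By Step 3, $f_j\le|\bar v_j-\bar v_\infty|+\epsilon_j$ $\pi$-a.e. By (4.5),
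$$\operatorname{av}_{t\in I_j}\big(v_t-V_\infty(y_t)\big)=\operatorname{av}_{t\in I_j}(\bar v_j-V_\infty)(y_t)\le\Gamma\int f_j\,d\pi+R_j\to0.$$
In the other direction, choose one point from each of the finitely many cells of $\mathcal C_k$. The definition of $V_\infty$ at these points gives
$$\liminf_t\ \inf_y\big(V(y,\lambda_t)-V_\infty(y)\big)\ge-2^{1-k}.$$
As $k$ is arbitrary, the negative part of $v_t-V_\infty(y_t)$ tends to zero. Hence $\operatorname{av}_{t\in I_j}|v_t-V_\infty(y_t)|\to0$, which implies convergence in density.

*Step 5: true payoffs.* Apply (4.2) to the conditional laws of $y_{t+1}$, use (3.1), and optimize over $\alpha$. This gives $|E^*[\xi_t|\mathcal F_t]|\le\sqrt{8\kappa_t}$. Telescoping gives $w_t-v_t=\sum_{i\ge0}\beta^iE^*[\xi_{t+i}|\mathcal F_t]$. Therefore, by (4.1),
$$E^*\operatorname{av}_{t\in I_j}|w_t-v_t|\le\sum_{i\ge0}\beta^i\sqrt{8(3+i)}\,\epsilon_j\le C\epsilon_j.$$
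These bounds are summable, so $w_t-v_t\to0$ in density a.s. ■

**Corollary 4.1** *In the repeated framework $V_\infty$ does not depend on $y$, and $\operatorname{av}_{t<T}r_t\to V_\infty$ almost surely $[P^*]$.* ○

**Proof:** Under $P^*$, the variables $(1-\beta)r_t+\beta w_{t+1}-w_t$ are martingale differences with bounded variances. Their averages tend to zero, while $\operatorname{av}_{t<T}w_t\to V_\infty$. ■

No bound on the size of $\Theta$ or $X$ was needed, because the argument estimates the payoffs of past plans and never the parameter itself.

The ratchet also limits the speed of cycles under misspecification, such as those of [18]. In the repeated framework, the proof of (4.4) works for any $\epsilon\le1$ with $1+\phi(\epsilon)\le2^j\epsilon^2$, even if the prior gives no mass to smaller balls. From such a block on, the probability that the block average falls by $\eta$ within $m$ doublings of time is at most $Cm\epsilon/\eta$.

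## 5 The Economist's Beliefs: What Converges and What Does Not

We first describe the limit, under the following version of the assumptions of [7].

**S 1** $Y$, $X$ and $\Theta$ are compact metric spaces, $\nu$ is finite with full support, and $q$ and $\bar r$ are continuous.

Under S.1, $V$ is continuous and the correspondence $G(y,\lambda)$ of optimal actions has a closed graph [7, Theorem 2.1]. Adapting the term of Fudenberg and Levine [12], call $\lambda$ *self-confirming* if for every $y$ there is an $x\in G(y,\lambda)$ with $\ell(y,x,\lambda)=0$. At such an action, $\lambda$-almost every parameter predicts the true transition.

**Proposition 5.1** *Under S.1, almost surely $[P^*]$, the set $\mathcal S$ of self-confirming beliefs with $V(\cdot,\lambda)=V_\infty$ is nonempty, and the distance from $\lambda_t$ to $\mathcal S$ in a metric for weak convergence tends to zero in density. In particular, $\sup_y|V(y,\lambda_t)-V_\infty(y)|\to0$ in density.* ○

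**Proof:** We begin with the argument of Berk [4], in the form used in [8]. Apply the martingale strong law on a countable dense subset of $\Theta$, and use uniform continuity. The log likelihood ratio of $\theta^*$ to $\theta$ is then $\sum_{s<t}\ell(y_s,x_s,\theta)+o(t)$, uniformly in $\theta$. Since every $B(\epsilon)$ has positive prior mass, Bayes' rule gives
$$\operatorname{av}_{s<t}\ell(y_s,x_s,\lambda_t)\to0.$$

Partition $Y\times X$ into $m$ sets on which every $\ell(\cdot,\cdot,\theta)$ varies by at most $\eta$. If the set containing $(y_t,x_t)$ has been occupied at a fraction $\eta'$ or more of past dates, then $\ell(y_t,x_t,\lambda_t)\le\eta+o(1)$. The remaining dates have upper density at most $m\eta'$. Hence $\ell(y_t,x_t,\lambda_t)\to0$ in density.

By compactness, for every $\eta>0$ there is a $C_\eta$ with
$$\sup_{y'}|q(y'|y,x,\theta)-q(y'|y,x,\theta^*)|\le\eta+C_\eta\,\ell(y,x,\theta).$$
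As $q$ is bounded below, the total variation distance $\|\lambda_{t+1}-\lambda_t\|$ also tends to zero in density.

Call $\lambda$ *$\eta$-good* if every state is within $\eta$ of some $y$ for which there are $\lambda'$ and $x\in G(y,\lambda')$ with
$$\|\lambda'-\lambda\|\le\eta,\qquad\ell(y,x,\lambda')\le\eta,\qquad|V(y,\lambda')-V_\infty(y)|\le\eta.$$
Fix a finite cover of $Y$ by open balls of diameter at most $\eta$. Given $\mathcal F_t$, the probability that $y_{t+1},\dots,y_{t+m}$ miss one of the balls is exponentially small in $m$, uniformly in the history. By the martingale strong law along residue classes modulo $m$, the same bound holds for the upper density of such dates. Combining this with the preceding paragraphs and Theorem 4.1, and letting $m\to\infty$, we find that $\lambda_t$ is $\eta$-good outside a set of density zero.

The function $V_\infty$ is continuous, since $V$ is uniformly continuous. By compactness and the closed graph of $G$, every limit of $\eta$-good beliefs as $\eta\to0$ lies in $\mathcal S$. The proposition follows. ■

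Concavity yields the convergence of actions, because the agent can also imitate the average of his past actions.

**Proposition 5.2** *In the repeated framework, let $X$ be a compact interval and $\bar r(\cdot,\theta^*)$ be continuous. Suppose that, for some $\rho>0$, $\bar r(x,\theta)+\rho x^2$ is concave in $x$ for every $\theta$. Then $x_t$ converges in density almost surely $[P^*]$.* ○

**Proof:** Let $\bar x_j$ and $s_j^2$ be the mean and variance of the actions taken before date $2^j$. Let $Z_j=|\operatorname{av}_{s<2^j}(r_s-\bar r(x_s,\theta))|$. Playing $\bar x_j$ forever is feasible, so for $t\in I_j$,
$$v_t\ge\bar r(\bar x_j,\lambda_t)\ge\operatorname{av}_{s<2^j}r_s-E^\lambda[Z_j|\mathcal F_t]+\rho s_j^2.$$
By A.1, Lemma 4.1 applies to $Z_j$, so $\max_{t\in I_j}E^\lambda[Z_j|\mathcal F_t]\to0$ a.s. Averaging over $I_j$ and using Theorem 4.1 and Corollary 4.1 gives $s_j\to0$.

Hence $|\bar x_{j+1}-\bar x_j|\le\sqrt2\,s_{j+1}\to0$. Also $\bar r(\bar x_j,\theta^*)\to V_\infty$, by continuity, the strong law and Corollary 4.1. A strictly concave function takes this value at no more than two points. So $\bar x_j$ converges, and since $s_j\to0$, $x_t$ converges in density to the same limit. ■

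Following [7], let the economist draw $\lambda_0$ from a prior on priors $\mu_0$ and generate the data with $\theta^*$. Her belief $\mu_t$ is the resulting law of $\lambda_t$.

**Corollary 5.1** *Suppose that $\mu_0$-almost every prior satisfies L. In the repeated framework, or under S.1, the distribution of the function $V(\cdot,\lambda)$ under $\operatorname{av}_{t<T}\mu_t$ converges weakly to the law of $V_\infty$. Under the hypotheses of Proposition 5.2, the distribution of the action converges as well.* ○

**Proof:** For a bounded Lipschitz test function, the time averages converge on almost every path by the preceding results. Integrate over paths and priors. ■

Under S.1, the limit is the point mass at the rational expectations value whenever all self-confirming beliefs have that value.

The hypothesis on $\mu_0$ is easily met. Take a smooth model on a box in $\mathbb R^d$, and let $\mu_0$ be a Dirichlet process with uniform base measure. Then $\lambda_0(B(\epsilon))$ has a beta distribution, and the expectation of $\phi(\epsilon)$ is $O(\epsilon^{-d})$. By Jensen's inequality, for every $\theta^*$, condition L holds for almost every prior. These priors are discrete, so the martingale theorem covers only countably many parameters for each of them.

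Two examples show that the conclusions cannot be strengthened in the obvious ways.

**Example 5.1** *The exceptional dates cannot be removed, even for a uniform prior.* ○

**Proof:** Let $\beta=0$ and $\theta=(p,m)$. A risky action pays 1 with probability $p$, and 0 otherwise. A safe action pays $\frac12$ and displays the toss of a coin with bias $m$. The prior is uniform on $(\{\frac14\}\times[\frac14,\frac12])\cup(\{\frac34\}\times[\frac12,\frac34])$, and $\theta^*=(\frac14,\frac12)$.

The agent takes the risky action when the odds on $p=\frac34$ exceed one, and the safe action when they are below one. If he were eventually always safe, the law of the iterated logarithm would make these odds unbounded. If he were eventually always risky, they would tend to zero. So both actions recur. Each of the infinitely many successes leaves the odds at three or more. Hence none of $\lambda_t$, $x_t$, $v_t$, $w_t$ converges. ■

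**Example 5.2** *The time averages of $\mu_t$ itself need not converge.* ○

**Proof:** Keep only the safe action and the same $\theta^*$. Let $m$ be uniform on $[\frac14,\frac34]$. Given $m$, let $p\in\{\frac14,\frac34\}$ equal $\frac34$ with probability $\frac23$ or $\frac13$, according as $\lfloor\log\log(1/|m-\frac12|)\rfloor$ is even or odd. The posterior concentrates, in probability, on $t^{-0.6}<|m-\frac12|<t^{-0.4}$. So the posterior probability of $p=\frac34$ is alternately near $\frac23$ and near $\frac13$ throughout stretches of the form $[t,t^{3/2}]$. These stretches dominate the time averages. ■

## 6 Sharpness of the Integral Test in Kiefer's Monopolist Problem

Schwartz's theorem asks only that $\phi$ be finite, and one might expect the same to suffice here. We show that it does not, and that L is the exact threshold in terms of prior mass.

We use the monopolist of Kiefer [14], with a continuum of demand curves and an unknown variance. The firm chooses a quantity $x\in[0,2]$, observes a normal price $y'$ with mean $a-bx$ and precision $\tau$, and earns $xy'$. The parameter $\theta=(a,b,\tau)$ lies in a compact box $\Theta\subset(0,\infty)^3$, and $\theta^*=(2,1,1)$. True expected profit is $x(2-x)$, with maximum 1. We have
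$$\ell(x,\theta)=\gamma(\tau)+\tfrac\tau2\big(a-2-(b-1)x\big)^2,\qquad\gamma(\tau)=\tfrac12(\tau-1-\log\tau).$$
After a change of units, Corollary 4.1 and Proposition 5.2 apply. Under L, average profit converges and output converges in density.

We first show that a firm hesitating between two nearby parameters hardly experiments. An estimate in the same spirit, for Gaussian priors, appears in [13].

**Lemma 6.1** *Let $|\theta-\theta'|\le h\le\frac12$, and suppose that $p=a/2b$ and $p'=a'/2b'$ lie in $[0,2]$. If $\lambda(\{\theta,\theta'\})\ge1-h^3$, then every optimal action at $\lambda$ is within $Ch^{3/2}$ of the segment joining $p$ and $p'$. The constant depends only on $\Theta$ and $\beta$.* ○

**Proof:** The value of taking $x$ and then continuing optimally is a supremum of uniformly bounded linear functions of $\lambda$. It is therefore Lipschitz in total variation. So an action $x$ that is optimal at $\lambda$ is $Ch^3$-optimal at the belief $\tilde\lambda$ obtained by conditioning on $\{\theta,\theta'\}$.

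Index beliefs on this pair by the weight $\alpha$ of $\theta'$. The function $R(\alpha)=(1-\alpha)V(0)+\alpha V(1)-V(\alpha)$ is concave and nonnegative. Producing $p$ forever, or $p'$ forever, shows that $R(\alpha)\le Ch^2\min(\alpha,1-\alpha)$. Thus $R$ is Lipschitz with constant $Ch^2$.

The change in $\alpha$ caused by one observation has subjective mean zero and mean absolute value at most $Ch$. The expected increase in $V$ is therefore at most $Ch^3$. The Bellman equation now gives $V(\tilde\lambda)\le\bar r(x,\tilde\lambda)+Ch^3$.

The myopic optimum $\hat x$ at $\tilde\lambda$ is a weighted average of $p$ and $p'$. Since it can be played forever,
$$V(\tilde\lambda)\ge\bar r(\hat x,\tilde\lambda)\ge\bar r(x,\tilde\lambda)+\min(b,b')(x-\hat x)^2.$$
Hence $(x-\hat x)^2\le Ch^3$. ■

**Theorem 6.1** *Let $\beta\in[0,1)$ and $\eta\in(0,\frac12)$. Let $\psi:(0,1]\to[0,\infty)$ be nonincreasing, with*
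$$\int_0^1\psi(\epsilon)\,d\epsilon=\infty\qquad\text{and}\qquad\psi(\epsilon)/\log(1/\epsilon)\to\infty\ \text{ as }\epsilon\to0.$$
*There are a box $\Theta$ with $\theta^*$ in its interior, and a prior with full support satisfying $\phi(\epsilon)\le e^{\psi(\epsilon)}$ for all small $\epsilon$, such that under any optimal policy, with $P^*$-probability at least $1-\eta$,*
$$\liminf_T\ \operatorname{av}_{t<T}r_t<\eta\qquad\text{and}\qquad\limsup_T\ \operatorname{av}_{t<T}r_t>1-\eta.$$
○

The second condition on $\psi$ is mild, since even the integrable function $\epsilon^{-1/2}$ satisfies it.

**Proof:** We construct a sequence of theories. Each predicts the right mean price at the quantity recommended by its predecessor, and recommends a slightly different quantity. Each therefore displaces its predecessor in due course. Small errors about the precision keep discarded theories from returning.

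Choose dyadic rationals $0<p_-<p_+<1$ at which true expected profit is below $\eta$ and above $1-\eta$ respectively. We shall choose large integers $M\ge2^7$, $n_0$ and $T_0$, in that order. The constants $C$ depend on none of the three.

*Step 1: the itinerary.* Let $A$ be the constant fixed in Step 2, which depends only on $p_\pm$, and put
$$J_n=\big\lfloor\psi(\sqrt A\,2^{1-n})/(2\log M)\big\rfloor.$$
These integers are nondecreasing, and $\sum2^{-n}J_n=\infty$. Hence $\sum2^{-n}(J_n-J_{n-1})=\infty$.

Define a walk $p_0,p_1,\dots$ that starts at $p_-$, heading upward, and proceeds in stages $n=n_0,n_0+1,\dots$. In stage $n$ it takes steps of length $2^{-n}$ in its current direction, until it has taken $1+J_n-J_{n-1}$ steps or has arrived at $p_-$ or $p_+$. On arrival it reverses direction for the next stage. For large $n_0$ the endpoints lie on the grid, and the divergence of the last series shows that each is reached infinitely often.

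Let $h_j=|p_j-p_{j-1}|$, and let $e(n)$ be the index of the last step of stage $n$. Every stage has at least one step, so $h_{j+1}\in\{h_j,h_j/2\}$. Also $e(n)\le n+J_n$.

*Step 2: the theories.* For $j\ge1$ define $\theta_j$ by
$$b_j=\frac{2-p_{j-1}}{2p_j-p_{j-1}},\qquad a_j=2b_jp_j,\qquad\gamma(\tau_j)=Ah_j^2,\quad\tau_j>1.$$
Its optimal quantity is $p_j$, and
$$\ell(x,\theta_j)=Ah_j^2+c_j^2(x-p_{j-1})^2,\qquad c_j=\sqrt{2\tau_j}\,\frac{1-p_j}{2p_j-p_{j-1}}.$$
Provided that $h_j\le p_-/2$ and $\tau_j\le2$, the $c_j$ lie in an interval $[c_-,c_+]\subset(0,\infty)$ and the $\theta_j$ lie in a box $\Theta$ around $\theta^*$, both depending only on $p_\pm$. Set $A=2c_+^2$. The two provisos hold once $n_0$ is large. Moreover $|\theta_{j+1}-\theta_j|\le Ch_j$, and $|c_i-c_j|\le C|p_i-p_j|$ when $i$ and $j$ belong to the same stage.

Let $W_j$ consist of the points within $h_j/4$ of the convex hull of $p_{j-1},p_j,p_{j+1}$. Call $\theta$ *obsolete at $j$* if $\theta=\theta_i$ for some $i<j$, or if $\gamma(\tau)\ge4Ah_j^2$. With $c_0=c_-^2/4$, we claim that
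$$\ell(x,\theta)\ge\ell(x,\theta_j)+c_0h_j^2\qquad\text{for }x\in W_j\text{ and }\theta\text{ obsolete at }j.\tag{6.1}$$

Write $h=h_j$, and let $w$ be the displacement of $x$ from $p_{j-1}$ in the direction of step $j$. Then $-h/4\le w\le9h/4$. If $\gamma(\tau)\ge4Ah^2$, the difference in (6.1) is at least $(6-\frac{81}{16})c_+^2h^2\ge c_0h^2$. This case includes the theories of earlier stages.

If $i<j$ is in the same stage, put $d=(j-i)h\ge h$. Then $|x-p_{i-1}|=w+d$ and $c_i\ge c_j/(1+Cd)$. For large $n_0$, the ratio $(w+d)/(1+Cd)$ increases in $d$. Therefore
$$c_i^2(w+d)^2-c_j^2w^2\ge c_j^2\Big[\frac{(w+h)^2}{(1+Ch)^2}-w^2\Big]\ge c_j^2\big[\tfrac12h^2-O(h^3)\big]\ge c_0h^2,$$
which proves (6.1).

*Step 3: the prior.* Put $T_j=T_0M^j$, $\Phi_1=0$, and $\Phi_j=h_j^2T_j/\sqrt M$ for $j\ge2$. Let $m_n$ be the probability measure with half its mass at $(2,1,\tau_{e(n)})$ and half spread uniformly on $\{\theta\in\Theta:\gamma(\tau)\ge A4^{-n}\}$. Define
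$$\lambda_0\ \propto\ \sum_{j\ge1}e^{-\Phi_j}\delta_{\theta_j}+\sum_{n\ge n_0}e^{-\Phi_{e(n)+2}}\,m_n.\tag{6.2}$$
This prior has full support. For large $T_0$, we have $\Phi_{j+1}\ge\Phi_j+1$, and the right side has total mass at most 2.

If $\sqrt A\,2^{-n}\le\epsilon<\sqrt A\,2^{1-n}$, the atom of $m_n$ lies in $B(\epsilon)$. Hence
$$\phi(\epsilon)\le\Phi_{e(n)+2}+\log4\le T_0M^{n+J_n+2}\le T_0M^{n+2}e^{\psi(\epsilon)/2}.$$
Since $n=O(\log(1/\epsilon))$, this is at most $e^{\psi(\epsilon)}$ for small $\epsilon$.

*Step 4: the noise.* Let $z_s$ be the standard normal price shocks, and let $L_t(\theta)=\sum_{s<t}\ell(x_s,\theta)$. The log likelihood ratio of $\theta^*$ to $\theta$ equals
$$L_t(\theta)+\tfrac{\tau-1}2\sum_{s<t}(z_s^2-1)-\tau(a-2)\sum_{s<t}z_s+\tau(b-1)\sum_{s<t}x_sz_s.$$
Let $\mathcal E$ be the event that each of the three sums is at most $(T_0+t)^{2/3}$ in absolute value for all $t$. Doob's maximal inequality over dyadic ranges gives $P^*(\mathcal E)\ge1-CT_0^{-1/3}$, whatever the prior and policy. This exceeds $1-\eta$ for large $T_0$.

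*Step 5: the firm follows the itinerary.* Let phase 1 consist of the dates $t<T_2$, and let phase $j\ge2$ consist of the dates $T_j\le t<T_{j+1}$. We claim that on $\mathcal E$, for every $t$ in phase $j$,
$$x_t\text{ is within }h_j/8\text{ of the segment joining }p_j\text{ and }p_{j+1}.\tag{6.3}$$

Suppose this holds at all dates before $t$. At such a date $s$ in phase $i\le j$, we have $|x_s-p_{j-1}|\le3\cdot2^{j-i}h_j$. So phase $i$ contributes at most $C4^{j-i}h_j^2T_{i+1}$ to $L_t(\theta_j)$. Summing gives $L_t(\theta_j)\le Ch_j^2T_{j+1}$, and the phases $i\le j-2$ contribute at most $Ch_j^2T_{j-1}$.

Apart from $\theta_j$ and $\theta_{j+1}$, the terms of (6.2) fall into two groups. The first consists of the $\theta_i$ with $i\ge j+2$ and the $m_n$ with $e(n)\ge j$. Its mass is at most $4e^{-\Phi_{j+2}}$, and $L_t\ge0$ on it. For large $M$,
$$\Phi_{j+2}-\Phi_j-L_t(\theta_j)\ge h_j^2T_{j+1}\big(\sqrt M/16-C\big)\ge c_0h_j^2T_j/4.$$

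The second group consists of the $\theta_i$ with $i<j$ and the $m_n$ with $e(n)<j$. It is empty if $j=1$. Its mass is at most 2, and it is carried by parameters obsolete at $j$. At least $T_j/2$ dates before $t$ belong to phases $j-1$ and $j$, and $x_s\in W_j$ at all of them. By (6.1), for large $M$, every such parameter satisfies
$$L_t(\theta)-\Phi_j-L_t(\theta_j)\ge h_j^2T_j\big(c_0/2-C/M-1/\sqrt M\big)\ge c_0h_j^2T_j/4.$$

Comparing both groups with $\theta_j$ in Bayes' formula, and using Step 4, we obtain
$$1-\lambda_t(\{\theta_j,\theta_{j+1}\})\le6\exp\big(-c_0h_j^2T_j/4+C(MT_j)^{2/3}\big).$$
Since $h_j\ge2^{-n_0-j}$ and $M\ge2^7$, a large $T_0$ ensures that $h_j\ge T_j^{-1/7}$. Then $h_j^2T_j\ge T_j^{5/7}$. As $\frac57>\frac23$, the right side is at most $T_j^{-3/7}\le h_j^3$ for all $j$, once $T_0$ is large. By Lemma 6.1, $x_t$ is within $Ch_j^{3/2}$ of the segment. For large $n_0$ this is at most $h_j/8$, and (6.3) follows by induction.

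*Step 6: profits.* On $\mathcal E$, (6.3) gives
$$\operatorname{av}_{t<T_{j+1}}|x_t-p_j|\le Ch_j\sum_{i\le j}(2/M)^{j-i}\to0.$$
Also $r_t=x_t(2-x_t)+x_tz_t$, and the averages of $x_tz_t$ tend to zero on $\mathcal E$. So average profit up to date $T_{j+1}$ is $p_j(2-p_j)+o(1)$. Since $p_j$ equals each of $p_-$ and $p_+$ infinitely often, the theorem is proved. ■

The dates $T_j$ are not random. For small $\eta$, an economist whose $\mu_0$ puts nearly all its mass on this prior therefore has time averaged beliefs about profit that fail to converge. Thus Corollary 5.1 also needs the test.

Theorem 6.1 does not say that every prior violating L produces cycles. It says that a lower bound on prior mass, subject to the mild growth condition, guarantees convergence exactly when it passes the test. For instance, the bound
$$\log\log\frac1{\lambda_0(B(\epsilon))}\le\frac1{\epsilon\,(\log(1/\epsilon))^{a}}\qquad\text{for small }\epsilon$$
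guarantees that the monopolist's average profit converges if and only if $a>1$.

## References

[1] Aghion, P., P. Bolton, C. Harris, and B. Jullien, "Optimal Learning by Experimentation", *Review of Economic Studies*, vol. 58, 1991, pp. 621–654.

[2] Banerjee, A., and D. Fudenberg, "Word-of-Mouth Learning", *Games and Economic Behavior*, vol. 46, 2004, pp. 1–22.

[3] Barron, A., "Information-Theoretic Characterization of Bayes Performance and the Choice of Priors in Parametric and Nonparametric Problems", in *Bayesian Statistics 6*, Oxford University Press, 1999.

[4] Berk, R., "Limiting Behavior of Posterior Distributions when the Model is Incorrect", *Annals of Mathematical Statistics*, vol. 37, 1966, pp. 51–58.

[5] Donsker, M., and S. Varadhan, "Asymptotic Evaluation of Certain Markov Process Expectations for Large Time, I", *Communications on Pure and Applied Mathematics*, vol. 28, 1975, pp. 1–47.

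[6] Easley, D., and N. Kiefer, "Controlling a Stochastic Process with Unknown Parameters", *Econometrica*, vol. 56, 1988, pp. 1045–1064.

[7] El-Gamal, M., and R. Sundaram, "Bayesian Economists ... Bayesian Agents I: An Alternative Approach to Optimal Learning", Social Science Working Paper 705, Caltech, 1989. Revised version in *Journal of Economic Dynamics and Control*, vol. 17, 1993.

[8] Esponda, I., D. Pouzo, and Y. Yamamoto, "Asymptotic Behavior of Bayesian Learners with Misspecified Models", *Journal of Economic Theory*, vol. 195, 2021; arXiv:1904.08551.

[9] Feldman, M., "On the Generic Nonconvergence of Bayesian Actions and Beliefs", *Economic Theory*, vol. 1, 1991, pp. 301–321.

[10] Fudenberg, D., and K. He, "Patient Learning in Endogenous Environments", arXiv:2611.37896, 2026.

[11] Fudenberg, D., G. Lanzani, and P. Strack, "Pathwise Concentration Bounds for Bayesian Beliefs", *Theoretical Economics*, vol. 18, 2023.

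[12] Fudenberg, D., and D. Levine, "Self-Confirming Equilibrium", *Econometrica*, vol. 61, 1993, pp. 523–545.

[13] Kaji, T., M. Kandori, and Y. Yamamoto, "Persistent Misperception with Correctly Specified Models", Parts I and II, arXiv:2611.39026 and arXiv:2611.39027, 2026.

[14] Kiefer, N., "A Value Function Arising in the Economics of Information", *Journal of Economic Dynamics and Control*, vol. 13, 1989, pp. 201–223.

[15] Kiefer, N., and Y. Nyarko, "Optimal Control of an Unknown Linear Process with Learning", *International Economic Review*, vol. 30, 1989, pp. 571–586.

[16] Lehrer, E., and R. Smorodinsky, "Compatible Measures and Merging", *Mathematics of Operations Research*, vol. 21, 1996, pp. 697–706.

[17] Nassiri-Toussi, K., and W. Ren, "On the Convergence of Least Squares Estimates in White Noise", *IEEE Transactions on Automatic Control*, vol. 39, 1994, pp. 364–368.

[18] Nyarko, Y., "Learning in Mis-specified Models and the Possibility of Cycles", *Journal of Economic Theory*, vol. 55, 1991, pp. 416–427.

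[19] Schwartz, L., "On Bayes Procedures", *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 4, 1965, pp. 10–26.
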